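# A Latency–Bandwidth–Peak-Power Scaling Law for Multi-cell Non-coherent Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uplink–downlink rounds a multi-cell network needs to give every device the network-wide majority vote on $Q$ gradient signs, without instantaneous channel state information or backhaul. The network has $L\times L$ cells, each with a bounded number of arbitrarily placed nodes. The long-term gains are known and follow a power law with exponent $\alpha$. Each slot has $W$ resources with independent Rayleigh fading, and the peak power on a resource is at most $A$ times the average power budget. For $\alpha>3$, we determine the optimal number of rounds for all $Q$, $W$, $A$ and large $L$, up to a power of $\log(LW)$. The lower bound holds for all interactive protocols. With two resources per coordinate and $Q\ge L^2$, the answer is $L^{(\alpha-3)/(\alpha-2)}$ for bounded $A$ and $L^{(\alpha-3)/(\alpha-1)}$ without a peak limit. Hence, exploiting inter-cell interference is polynomially faster in $L$ than relaying between adjacent cells. For $2<\alpha\le3$, the answer is $1+Q/W$ up to a factor $(LW)^{o(1)}$.

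## I. Introduction

Over-the-air computation (OAC) uses the superposition of wireless signals to compute a function of distributed data [1]. In federated edge learning (FEEL), it can compute the majority vote (MV) of gradient signs [2] with an energy detector, so that no channel state information (CSI) is needed [3]. Adeli and Şahin [4] apply this operation in both the uplink (UL) and the downlink (DL) of a multi-cell network. Their edge devices (EDs) and edge servers (ESs) use inter-cell interference as a signal, with the aim of reducing latency in a large network. Their analysis sets each gain to zero or one, assumes a regular connectivity pattern, and leaves irregular deployments open. It therefore does not show how much latency the interference can save.

Related non-coherent studies design energy-based estimators [5] and analyze particular decentralized algorithms [6]. Another line of work reaches distant nodes by cooperation. Examples are hierarchical cooperation for throughput [7], broadcast by power summation [8], and broadcast by beamforming [9]. The closest work is the hierarchical averaging of Nokleby et al. [10], in which growing clusters transmit jointly. It uses adjustable power and a threshold model for the links, and its lower bound on time is a constant. To our knowledge, no earlier work gives matching latency bounds for arbitrary protocols over a non-coherent path-loss network.

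In this study, we prove such bounds. For $\alpha>3$, define

$$
R(\ell)=W\min\{A\ell^{6-2\alpha},\ \ell^{3-\alpha}\},\qquad
\Phi=\frac QW+\min_{\ell}\left\{\frac L\ell+\frac{L/\ell+Q\ell/L}{R(\ell)}\right\},
\tag{1}
$$

where $\ell$ ranges over the powers of two in $[1,L]$. Under Assumptions 1–4 below, we show that the optimal number of rounds is $\Phi$, up to a power of $\log(LW)$.

To interpret (1), consider two neighboring clusters of $\ell\times\ell$ cells. If one cluster transmits at power $p$, each node of the other receives an excess energy of order $p\ell^{2-\alpha}$. The information in a weak energy change is quadratic in its size. Hence, the $\ell^2$ receivers together obtain about $p^2\ell^{6-2\alpha}$ bits per resource, until this quantity reaches one. Only $W/p$ resources can be used at power $p$, and the best $p\le A$ gives the rate $R(\ell)$. Crossing the network takes $L/\ell$ such hops, and the $Q$ coordinates can share $L/\ell$ parallel lanes.

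Our scheme combines the cluster hierarchy of [7], [10], the UL–DL aggregation of [4], and recursive halving [11]. The converse treats short and long links differently.

- Short links are too slow to carry information across the network. We show this with the information percolation of [12], [13] and a path count in the spirit of [14].
- Long links are fast but carry few bits. We bound their capacity across a moving cut with Maurey's sampling argument [15].

The division into length scales is also suggested by light-cone bounds for power-law quantum systems [16].

*Notation:* Distances $|u-v|$ use the maximum norm, and $\mathcal N(v,r)$ is the set of nodes within distance $r$ of $v$. The norm $\|\cdot\|$ is Euclidean. Information is in nats, and $\lambda=\log_2(LW)$. *Dyadic* means a power of two. The positive constants $C$ and $c$ depend only on the parameters $\alpha,\kappa,\nu$ below and may change between occurrences. We assume that $L$ exceeds a constant of the same kind.

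## II. System Model

### A. Signal Model in Uplink and Downlink

Consider the area $[0,L)^2$, with $L$ dyadic, divided into unit squares called cells. It contains $K$ EDs. A round consists of a UL slot, in which EDs transmit and ESs listen, and a DL slot, in which the roles are reversed. There are no other links. Each slot has $W$ time-frequency resources. On resource $w$, a listener $v$ receives

$$
r_{v,w}=\sum_u\sqrt{P_{vu}}\,h_{vu,w}\,x_{u,w}+\omega_{v,w}.
$$

**Assumption 1 (Irregular deployment).** Each cell contains at least one ES, at least one ED, and at most $\nu$ nodes. The positions are otherwise arbitrary.

**Assumption 2 (Path loss).** For some $\alpha>2$ and $\kappa\ge1$, every UL and DL gain satisfies
$$\kappa^{-1}(1+|u-v|)^{-\alpha}\le P_{vu}\le\kappa(1+|u-v|)^{-\alpha}.$$
The positions and these long-term gains are known. Reciprocity is not assumed.

**Assumption 3 (No CSI).** The coefficients $h_{vu,w}$ and the noise samples $\omega_{v,w}$ are independent $\mathcal{CN}(0,1)$ variables across links, resources and slots. No node knows their values.

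**Assumption 4 (Power).** In each slot, every node satisfies $\sum_w|x_{u,w}|^2\le W$ and $|x_{u,w}|^2\le A$ for all $w$, where $1\le A\le W$.

The frame of [4] corresponds to $W=2Q$ and $A=2$. The choice $A=W$ removes the peak limit.

Given the symbols, the received values are independent, and
$$r_{v,w}\sim\mathcal{CN}\Big(0,\,1+\sum_uP_{vu}|x_{u,w}|^2\Big).$$
Summing over rings of cells gives $\sum_uP_{vu}\le C$ and, for $r\ge1$,

$$
\sum_{u:\,|u-v|>r}P_{vu}\le Cr^{2-\alpha},\qquad
\sum_{v:\,|u-v|>r}P_{vu}^2\le Cr^{2-2\alpha}.
\tag{2}
$$

### B. Problem Statement and Learning Model

In training by MV [2], the $k$th ED holds the signs $\bar{\mathbf g}_k\in\{\pm1\}^Q$ of its stochastic gradient. All EDs should apply the update
$$\mathbf w\leftarrow\mathbf w-\eta\,\operatorname{sign}\Big(\sum_k\bar{\mathbf g}_k\Big).$$

In a *protocol*, each transmitted symbol is an arbitrary function of the node's input, common and private randomness, and the signals it received in earlier slots. Let $T^*$ be the least number of rounds of a protocol with the following guarantee. For every input, every ED and every coordinate without a tie, the ED outputs the MV with probability at least $2/3$.

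Put $\beta=\max\{\alpha-3,0\}$. For $\alpha\le3$, we extend (1) by setting $R(\ell)=W$. In all cases,

$$
R(1)=W,\qquad (\ell/s)^\beta\le R(s)/R(\ell)\le(\ell/s)^{2\beta}\quad(1\le s\le\ell).
\tag{3}
$$

We write $\Lambda$ for a factor of the form $\lambda^C$ if $\alpha>3$, and of the form $\exp(C\sqrt{\lambda\log\lambda})$ if $\alpha\le3$.

## III. Multi-cell Over-the-Air Computation

Each cell selects one ED and one ES as its representatives. A cell *knows* a value if both representatives know it. A *word* is an integer modulo $2^b$, where $b=\lceil C\lambda\rceil$ with $C$ large. A *family of side $s$* is a collection of $s\times s$ squares that are unions of cells and belong to a common grid.

### A. Uplink and Downlink OAC Between Clusters

Let $s=ma$, with $m$ and $a$ dyadic, and divide each square of a family of side $s$ into $m^2$ children of side $a$. In a *counting operation*, some children are senders, and all cells of the $i$th sender know a bit $\sigma_i$. One child, which may also be a sender, is the receiver. In the UL, the representative EDs of the senders transmit to the representative ESs of the receiver. In the DL, the node types are exchanged.

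**Lemma 1.** Any $B$ counting operations per square, all in the same direction, can be performed throughout the family in $\lceil C\lambda m^{12}B/R(s)\rceil$ rounds. Each operation leaves one word at each of its $a^2$ listeners. With probability at least $1-2^{-10\lambda}$, a fixed rule recovers $\sum_i\sigma_i$ from the sum of these words, whatever bits the other operations use.

*Proof.* Let $G_i$ be the sum of $P_{vu}$ over the transmitters of sender $i$ and the listeners. Then
$$G_i\ge g:=\frac{a^4}{\kappa(2s)^\alpha}.$$
Set $G=\min\{Ag,a\}$ and $p=\max\{1,G/g\}\le A$. Each transmitter of sender $i$ uses the power $\sigma_iG/G_i\le p$. We use only $\lfloor W/p\rfloor\ge W/(2p)$ resources per slot, so Assumption 4 holds.

Color the squares by their two grid indices modulo $\Delta=\lceil Cm\rceil$. Different colors and different operations use different resources. Since $\alpha>2$, the interference from other squares of the same color, summed over the listeners, is at most
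$$
\frac Gg\,Ca^2s^{2-\alpha}\Delta^{-\alpha}\le CGm^2\Delta^{-\alpha}\le G/8 .
$$
The received energies are therefore independent exponential variables whose means $\mu_v\ge1$ satisfy
$$
0\le\sum_v\mu_v-a^2-G\sum_i\sigma_i\le G/8 .
$$
In particular, $\sum_v(\mu_v-1)\le2m^2a$. This gives $\sum_v\mu_v^2\le10m^4a^2$ and $\max_v\mu_v\le3m^2a$.

Repeat the transmission $n=\lceil C\lambda m^4a^2/G^2\rceil$ times, and let $\bar y_v$ be the average energy at $v$. Bernstein's inequality [17, Thm. 2.8.1] states that independent centered variables $Z_i$ with sub-exponential norms at most $k_i$ satisfy
$$
\mathbb P\Big(\Big|\sum_i Z_i\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_ik_i^2},\frac t{\max_ik_i}\Big\}\Big).
$$
As $G\le a$, it shows that $\sum_v\bar y_v$ is within $G/8$ of its mean, except with probability $2^{-10\lambda}$.

Listener $v$ stores the word $\lfloor8a^2\bar y_v/G\rfloor$. On the event above, the sum of these integers is at most $CL^{\alpha+4}<2^b$. Multiplying it by $G/(8a^2)$ and subtracting $a^2$ gives $G\sum_i\sigma_i$ with error at most $3G/8$. Rounding recovers the count.

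The number of slots is at most $\lceil2pB\Delta^2n/W\rceil$. If $G=Ag$, then $pa^2/G^2=Cm^6s^{2\alpha-6}/A$. If $G=a$, then $pa^2/G^2=\max\{1,Cm^3s^{\alpha-3}\}$. Both are at most $Cm^6W/R(s)$, which proves the bound. ∎

### B. Aggregation Within a Cluster

The listeners in Lemma 1 must still add their words. This is the same problem on a smaller square, which leads to Algorithm 1. It runs simultaneously in all squares of a family.

> **Algorithm 1: SUM$(s,B)$**
>
> *Input:* $B$ words per cell, held by a representative of a designated type.
> *Output:* every cell knows the $B$ sums over its square.
>
> If $s=1$, send the $bB$ bits to the other representative by Lemma 1 with $m=1$. Otherwise, choose a dyadic $m$ with $2\le m\le s$, put $a=s/m$, and designate one child as the leader.
>
> 1. Run SUM$(a,B)$ in all children.
> 2. *UL OAC.* For each of the $bB$ bit positions, perform a counting operation from all children to the leader. Run SUM$(a,bB)$ on the resulting words. The leader decodes the counts and combines them into the $B$ totals.
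> 3. *DL OAC.* For each bit of the totals and each child, perform a counting operation from the leader to that child. Run SUM$(a,bB)$ in all children and decode.

In Step 2, superposition lets all $m^2$ children share one operation. For this reason, the number of words grows by the factor $b$ per level, independently of $m$.

**Lemma 2.** For dyadic $\ell\le L$, the ratios $m$ can be chosen so that SUM$(\ell,B)$ takes at most $\Lambda\lceil B/R(\ell)\rceil$ rounds. Each sum in each square is correct at all its cells with probability at least $1-2^{-6\lambda}$, whatever the other words are.

*Proof.* Let the successive sides be $s_0=\ell$ and $s_{j+1}=s_j/m_j$, ending at $s_D=1$, and put $m_D=1$. At depth $j$, there are $3^j$ calls with at most $b^jB$ words each. Step 3 has $m_j^2$ operations per bit. By Lemma 1, the number of rounds is at most

$$
\sum_{j=0}^D2\cdot3^j\left\lceil\frac{C\lambda\,m_j^{14}\,b^{j+1}B}{R(s_j)}\right\rceil .
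\tag{4}
$$

Suppose that $\alpha>3$. Let $M$ be the least dyadic number with $M\ge\max\{2,b^{2/\beta}\}$. With $z_j=\log_2(\ell/s_j)$, choose
$$
m_j=\min\{s_j,\ M2^{\lfloor\beta z_j/28\rfloor}\}.
$$
Every step except possibly the last has $m_j\ge M$ and $z_{j+1}\ge\max\{1,(1+\beta/28)z_j\}$. Hence, $D\le C\log\lambda$ and $\ell/s_j\ge M^{j-1}$. It follows that
$$
b^{j-1}\le(\ell/s_j)^{\beta/2},\qquad m_j^{14}\le M^{14}(\ell/s_j)^{\beta/2}.
$$
By (3), $m_j^{14}b^{j+1}/R(s_j)\le b^2M^{14}/R(\ell)$. Since $3^D\le\lambda^C$, (4) gives the claim.

For $\alpha\le3$, choose $m_j=\min\{s_j,2^{\lceil\sqrt{\lambda\log\lambda}\rceil}\}$. Then $D\le1+\sqrt{\lambda/\log\lambda}$, and (4) again gives the claim.

In either case, one sum depends on at most $2(D+1)L^2(3b)^{D+1}\le2^{4\lambda}$ counting operations. A union bound finishes the proof. ∎

### C. Aggregation Across the Network

Running SUM$(L,Q)$ would send all coordinates over the longest and weakest hops. We instead distribute the coordinates over space and move them in shorter hops.

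**Lemma 3.** There is a protocol with at most $\Lambda\Phi$ rounds such that, for each coordinate $i$, all EDs obtain $\sum_k\bar g_{k,i}$ exactly with probability at least $1-1/L$.

*Proof.* Fix a dyadic $\ell\le L$, and put $\tau=L/\ell$. Assign to each coordinate an anchor $\xi_i\in[0,1)^2$ by repeatedly dividing the coordinates as evenly as possible among four quadrants. For each dyadic $k\le L$, every square of the grid of side $1/k$ then contains at most $\lceil Q/k^2\rceil$ anchors.

First, the EDs of each cell send their votes in turn to its representative ES, which returns their sums to the representative ED. By Lemma 1 with $m=1$, this takes $\Lambda\lceil Q/W\rceil$ rounds.

For $r=1,2,4,\dots,L$, we maintain the following invariant. In each square of the grid of side $r$, with lower-left corner $y$, the cell containing $y+r\xi_i$ knows the sum of coordinate $i$ over that square. The invariant holds for $r=1$.

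To pass from $r$ to $2r$, put $k=\min\{r,\tau\}$ and $h=r/k$. Let $y'$ be the corner of the parent square of side $2r$. Move each partial sum along the segment from $y+r\xi_i$ to $y'+2r\xi_i$ in $k$ equal steps. The four partial sums of a parent arrive at the same cell and are added there.

Each step has length at most $h$. Its endpoints therefore lie in a common $2\times2$ group of blocks of side $h$ inside the area. These groups form four families of side $2h$. We transfer a word within a group by SUM, with all other cells contributing zero.

It remains to bound the load. After a fraction $t$ of its segment, a word is at
$$(1-t)y+ty'+(1+t)r\xi_i.$$
Hence, the words that started in one square of side $r$ and now lie in one group have anchors in a square of side $2/k$. There are at most $9\lceil Q/k^2\rceil$ of them. A group meets at most four parents, so it holds at most $144\lceil Q/k^2\rceil$ words.

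By Lemma 2 and (3), this stage takes at most
$$
\Lambda\left(k+\frac{k+Q/k}{R(h)}\right)
$$
rounds. If $r\le\tau$, then $h=1$, and this is at most $\Lambda(\tau+Q/W)$. Otherwise, $k=\tau$ and $h\le\ell$, and it is at most $\Lambda\big(\tau+(\tau+Q/\tau)/R(\ell)\big)$.

After at most $\lambda$ stages, each total is known to one cell. Copy it backward along the same paths, and deliver it to the EDs of each cell. Minimizing over $\ell$ gives $\Lambda\Phi$ rounds. Each coordinate uses at most $CL^2$ word transfers, so its error probability is at most $CL^22^{-6\lambda}\le1/L$. ∎

## IV. Latency Analysis

**Theorem 1.** Under Assumptions 1–4, the following bounds hold for all sufficiently large dyadic $L$, all $Q,W\ge1$ and all $1\le A\le W$. If $\alpha>3$, then
$$
\lambda^{-C}\,\Phi\ \le\ T^*\ \le\ \lambda^{C}\,\Phi .
$$
If $2<\alpha\le3$, then
$$
c\,(1+Q/W)\ \le\ T^*\ \le\ e^{C\sqrt{\lambda\log\lambda}}\,(1+Q/W).
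$$
The lower bounds hold even if three quarters of the EDs are promised to have the same vote vector.

Lemma 3 gives the upper bounds, with $\ell=L$ when $\alpha\le3$. The rest of this section proves the lower bounds.

### A. Information Carried by Weak Signals

For a nonnegative vector $e$, let $q_e$ be the density of independent variables $\mathcal{CN}(0,1+e_i)$.

**Lemma 4.** Let $X\to e\to Y$ be a Markov chain, where $Y$ has density $q_e$ given $e$.

(a) If $\|e\|\le\theta$ always, then $I(X;Y)\le8\theta^2I(X;e)$ and $I(e;Y)\le\theta^2$.

(b) Suppose that $e$ is always a nonnegative combination of $n$ fixed nonnegative unit vectors, with coefficients summing to at most $\theta$. Then $I(e;Y)\le\theta+2\theta\log(n+1)$.

*Proof.* The inequality $x-1-\log x\le(x-1)^2/x$ gives
$$D(q_e\|q_{e'})\le\|e-e'\|^2.$$
Taking $e'=0$ proves the second part of (a).

For the first part, data processing lets us assume $\theta^2\le1/8$. Two admissible inputs satisfy $\|e-e'\|^2\le2\theta^2$. Direct integration gives
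$$
\chi^2(q_e\|q_{e'})=\prod_i\left(1-\frac{(e_i-e_i')^2}{(1+e_i')^2}\right)^{-1}-1\le4\theta^2 .
$$
Thus, $\int(q_e-q_{e'})^2/q_{e''}\le16\theta^2$ for any three admissible inputs.

For input laws $\pi$ and $\pi'$, write $\pi-\pi'=\delta(\pi_+-\pi_-)$, where $\delta$ is their total variation distance and $\pi_\pm$ are probability laws. By joint convexity of $(f,f',f'')\mapsto\int(f-f')^2/f''$, the $\chi^2$ divergence between the two output laws is at most $16\theta^2\delta^2$. By Pinsker's inequality, their relative entropy is therefore at most $8\theta^2D(\pi\|\pi')$. Take $\pi=P_{e|X}$ and $\pi'=P_e$, and average over $X$.

For (b), the case $\theta<1$ follows from (a). Otherwise, let $k=\lceil\theta\rceil$. Each admissible $e$ is the mean of a random vector that equals either zero or $\theta$ times one of the unit vectors. The average of $k$ independent copies has mean-square error at most $\theta^2/k\le\theta$. Hence, a fixed list of at most $(n+1)^k$ nonnegative vectors contains a vector $\hat e$ with $\|e-\hat e\|^2\le\theta$. Using the uniform mixture of the densities $q_{\hat e}$ as a reference output law gives $I(e;Y)\le k\log(n+1)+\theta$. ∎

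### B. A Hard Input

Fix an ED $o$ and a protocol with $T$ rounds. Put $\rho_0=L/(8\sqrt\nu)$. Since $K\ge L^2$, the set $\mathcal N(o,\rho_0)$ contains at most $K/4$ EDs. Give them the all-one vote vector. Give all other EDs the same uniformly random vector $X\in\{\pm1\}^Q$. The MV is then $X$.

Let $H_U^t$ consist of the inputs, the randomness and the signals received in the first $t$ slots by the nodes in $U$. Define $I_t(U)=I(X;H_U^t)$. This quantity is increasing in $U$ and is at most $Q$. By construction and by Fano's inequality for each coordinate,

$$
I_0(\mathcal N(o,\rho_0))=0,\qquad
I_{2T}(\{o\})\ge Q\big(\log2-h_{\rm b}(1/3)\big)\ge Q/20,
\tag{5}
$$

where $h_{\rm b}$ is the binary entropy. By concavity of $h_{\rm b}$, it is enough for (5) that the error probability, averaged over the coordinates, is at most $1/3$.

In one slot, the total mean signal energy at $o$ is at most $CW$. Since $D(q_e\|q_0)\le\sum_we_w$, the information $I_t(\{o\})$ grows by at most $CW$ per slot. Therefore,

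$$
T\ge\max\{1,\ cQ/W\}.
\tag{6}
$$

This proves the case $\alpha\le3$. From now on, $\alpha>3$.

### C. Tracing Information Backward Through One Slot

Fix $\ell=2^J\le L$. For every node $v$, slot $t$ and $j\in\{0,\dots,J\}$, declare the mark $(v,t,j)$ *open*, independently, with probability
$$
\eta_j=\min\{1,\ C\lambda^2AW\,2^{j(4-2\alpha)}\}.
$$
The marks are auxiliary variables, independent of the protocol. Given a slot $t$ and a node set $U$, let $U^+$ be the union of $U$ and all sets $\mathcal N(v,2^j)$ with $v\in U$ and $(v,t,j)$ open.

**Lemma 5.** If $d\ge\ell$ and $\mathcal N(o,\rho)\subseteq U\subseteq\mathcal N(o,\rho+d)$, then
$$
I_t(U)\le\mathbb E\,I_{t-1}(U^+)+\Gamma,\qquad \Gamma=C\lambda^2Ld\,R(\ell)/\ell^2,
$$
where the expectation is over the marks.

*Proof.* Split the signal of each listener $v\in U$ into the following pieces:

- the contribution of the transmitters in $U$;
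- $J+1$ *shell pieces* from transmitters outside $U$, where shell $0$ has $|u-v|\le1$ and shell $j\ge1$ has $2^{j-1}<|u-v|\le2^j$;
- a *far piece* from transmitters outside $U$ with $|u-v|>\ell$.

Write the noise as a sum of $J+2$ independent parts of variance $1/(J+2)$, and add one part to each shell piece and to the far piece. Revealing the pieces separately can only increase the information. Given the transmitted symbols, they are independent of one another and of $X$ and all histories. The first piece is generated from $H_U^{t-1}$ and fresh fading, so it can be dropped.

After scaling, each remaining piece has a density $q_e$ with $e_w=(J+2)\sum_uP_{vu}|x_{u,w}|^2$. By Assumption 4, each vector $(|x_{u,w}|^2)_w$ has Euclidean norm at most $\sqrt{AW}$ and coordinate sum at most $W$.

*Far pieces.* Let $Y_{\rm far}$ collect the far pieces, and let $e$ be their joint input, indexed by $(v,w)$. Removing $Y_{\rm far}$ lowers the information about $X$ by at most $I(e;Y_{\rm far})$.

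In the following two sums, only pairs $v\in U$, $u\notin U$ with $|u-v|>\ell$ occur:
$$
S_1=\sum_v\Big(\sum_uP_{vu}\Big)^2,\qquad S_2=\sum_u\Big(\sum_vP_{vu}^2\Big)^{1/2}.
$$
Lemma 4(a) gives $I(e;Y_{\rm far})\le C\lambda^2AWS_1$. The input $e$ is also a nonnegative combination of at most $\nu L^2W$ fixed vectors, one for each pair $(u,w)$. After these vectors are normalized, the coefficients sum to at most $(J+2)WS_2$. Lemma 4(b) gives $I(e;Y_{\rm far})\le C\lambda^2WS_2$.

For every pair that occurs, $|u-v|$ is at least each of $\ell$, $\rho-|v-o|$ and $|u-o|-\rho-d$. A ring of unit width around $o$ contains at most $CL$ nodes. Hence, by (2),
$$
S_1\le CL\Big(d\ell^{4-2\alpha}+\sum_{s\ge\ell}s^{4-2\alpha}\Big)\le CLd\,\ell^{4-2\alpha},
$$
$$
S_2\le CL\Big(d\ell^{1-\alpha}+\sum_{s\ge\ell}s^{1-\alpha}\Big)\le CLd\,\ell^{1-\alpha}.
$$
The smaller of the two bounds on $I(e;Y_{\rm far})$ is at most $\Gamma$.

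*Shell pieces.* Let $Y$ be shell piece $j$ at $v$. Its input is a function of $H^{t-1}_{\mathcal N(v,2^j)}$ and has norm at most $C\lambda\sqrt{AW}\,2^{j(2-\alpha)}$. Let $Z$ be any collection of histories up to slot $t-1$ and other shell pieces. Applying Lemma 4(a) conditionally on $Z$ gives
$$
I(X;Z,Y)\le(1-\eta_j)\,I(X;Z)+\eta_j\,I\big(X;Z,H^{t-1}_{\mathcal N(v,2^j)}\big).
$$
This is the Evans–Schulman step [12], [13]. Apply it to the shell pieces one at a time. The resulting convex combination is at most $\mathbb E\,I_{t-1}(U^+)$. ∎

### D. Speed of the Backward Process

Define
$$
V=V(\ell)=\max_{0\le j\le J}2^j\min\{1,R(2^j)\},\qquad n=\lceil\ell/V\rceil,\qquad d=C_1\lambda^5\ell,
$$
where $C_1$ is a sufficiently large constant. Note that $1\le V\le\ell$ and $nV\le2\ell$.

**Lemma 6.** Start from $\mathcal N(o,\rho)$ and apply $U\mapsto U^+$ over at most $n$ successive slots. The result is contained in $\mathcal N(o,\rho+d)$ with probability at least $1-L^{-3}$.

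*Proof.* If it is not, there is a chain of jumps with total length greater than $d$ and at most one jump per slot. Each jump has a type $j$, starts at an open mark of that type, and has length at most $2^j$. Stop the chain when its length first exceeds $d$, so that its length is at most $2d$. Some type $j$ contributes more than $d/(J+1)$ to this length.

If $R(2^j)\ge1$, then $2^j\le V$. Type $j$ then contributes at most $nV\le2\ell$, which is too little.

Suppose that $R(2^j)<1$. Since $A\le W$, the minimum in (1) is then attained by its first term. Consequently,
$$
\eta_j\le C\lambda^2R(2^j)4^{-j}\le C\lambda^2V8^{-j}.
$$
The chain contains $N=\lceil d/((J+1)2^j)\rceil$ open marks of type $j$ in distinct slots. Their nodes $u_1,\dots,u_N$, taken in order, satisfy $\sum_i|u_{i+1}-u_i|\le2d$. Since $N\le2d$, the number of such node sequences is at most
$$
\nu L^2e^N\Big(\max_u\sum_ve^{-N|u-v|/(2d)}\Big)^{N-1}\le\nu L^2\,(Cd^2/N^2)^N .
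$$
The slots can be chosen in at most $(en/N)^N$ ways. The probability that such marks exist is therefore at most
$$
\nu L^2\left(\frac{Cnd^2\eta_j}{N^3}\right)^N
\le\nu L^2\left(\frac{C\lambda^5nV}{d}\right)^N\le\nu L^22^{-N}.
$$
Finally, $N\ge10\lambda$ for large $C_1$. Summing over $j$ proves the lemma. ∎

### E. Proof of the Lower Bound

Iterate Lemma 5 over an interval of $n'\le n$ slots. If the random set leaves $\mathcal N(o,\rho+d)$, stop and bound its information by $Q$. Lemma 6 gives
$$
I_t(\mathcal N(o,\rho))\le I_{t-n'}(\mathcal N(o,\rho+d))+n'\Gamma+QL^{-3}.
$$

The $2T$ slots can be divided into at most $1+2TV/\ell$ such intervals. Starting from $\rho=0$, the final radius is at most $C_1\lambda^5(\ell+2TV)$. If this radius is at most $\rho_0$, there are at most $L$ intervals, and (5) yields $Q/20\le2T\Gamma+QL^{-2}$. Thus, for a constant $c_1\in(0,1)$ and every dyadic $\ell\le L$,

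$$
\lambda^5\big(\ell+TV(\ell)\big)\le c_1L
\quad\Longrightarrow\quad
T\ge\frac{Q\ell}{C\lambda^7L\,R(\ell)}.
\tag{7}
$$

It remains to choose $\ell$. Put
$$
f_1(\ell)=\frac L\ell\max\Big\{1,\frac1{R(\ell)}\Big\},\qquad
f_2(\ell)=\frac{Q\ell}{L\,R(\ell)},\qquad
\Psi=\min_\ell\max\{f_1(\ell),f_2(\ell)\}.
$$
Then $\Phi\le Q/W+3\Psi$. By (6), it suffices to show $T\ge\lambda^{-C}\Psi$, and we may assume $\Psi>1$.

We have $f_2(L)\ge\Psi$. Indeed, otherwise $1/R(L)\le f_2(L)<\Psi$, and both $f_1(L)$ and $f_2(L)$ would be below $\Psi$. Let $\ell_*$ be the least dyadic number with $f_2(\ell_*)\ge\Psi$. Every dyadic $r\in[1,\ell_*)$ then has $f_1(r)\ge\Psi$.

Let $\vartheta$ be the largest number of the form $2^{-i}$ that is at most $c_1/(2\lambda^5)$, and put $\ell=\vartheta\ell_*$.

If $\ell<1$, then (3) gives $\Psi\le f_2(\ell_*)\le\lambda^Cf_2(1)\le\lambda^CQ/W$, and (6) suffices.

If $\ell\ge1$, then
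$$
V(\ell)=\frac{L}{\min_{r\le\ell}f_1(r)}\le\frac L\Psi,\qquad
\lambda^5\ell\le\frac{c_1L}2,\qquad
f_2(\ell)\ge\vartheta^{1+2\beta}\Psi .
$$
When the hypothesis of (7) fails, $T>c_1\Psi/(2\lambda^5)$. When it holds, $T\ge f_2(\ell)/(C\lambda^7)$. In both cases, $T\ge\lambda^{-C}\Psi$. This completes the proof of Theorem 1. ∎

## V. Evaluation of the Scaling Law

### A. Latency in Particular Regimes

For $Q=W=A=1$ and $\alpha>3$, (1) is of order $\min_\ell L\ell^{2\alpha-7}$. For $W=2Q$ and $Q\ge L^2$, it is of order
$$
\min_\ell\left\{\frac L\ell+\frac\ell L\max\Big\{\frac{\ell^{2\alpha-6}}A,\ \ell^{\alpha-3}\Big\}\right\}
\asymp\max\left\{\Big(\frac{L^{2\alpha-6}}A\Big)^{\frac1{2\alpha-4}},\ L^{\frac{\alpha-3}{\alpha-1}}\right\}.
$$
This gives the following values.

| Setting, $\alpha>3$ | $T^*$, up to $\lambda^{\pm C}$ | At $\alpha=4$ |
|---|---|---|
| $Q=W=A=1$ | $L^{\min\{1,\,2\alpha-6\}}$ | $L$ |
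| $W=2Q$, $Q\ge L^2$, $A$ bounded | $L^{(\alpha-3)/(\alpha-2)}$ | $L^{1/2}$ |
| $W=2Q$, $Q\ge L^2$, $A=W$ | $L^{(\alpha-3)/(\alpha-1)}$ | $L^{1/3}$ |

Relaying between adjacent cells needs $\Omega(L)$ rounds at any bandwidth. With a single resource, interference gives a polynomial gain over such relaying exactly when $\alpha<7/2$. With the frame of [4] and $Q\ge L^2$ polynomial in $L$, it gives a polynomial gain for every $\alpha>2$. The simulations in [4] use $\alpha=4$, $Q=123090$ and 77 cells, which falls in the regime of the second row.

### B. Consequences for Learning

**Corollary 1.** Let Assumptions 1–4 hold, with $\alpha>3$ and $L$ large.

(a) With probability at least $1-\delta$, the network can execute $N$ iterations of noiseless, single-server MV training exactly, with identical models at all EDs, in $\lambda^CN\Phi\log(2NQ/\delta)$ rounds.

(b) Let $F(\mathbf w)=\frac1{2K}\sum_k\|\mathbf w-\mathbf a_k\|^2$, where the $k$th ED holds $\mathbf a_k\in\{\pm1\}^Q$. Any protocol that guarantees $\mathbb E[F(\mathbf w_o)-\min F]\le Q/24$ at one fixed ED $o$, for all inputs, needs at least $\lambda^{-C}\Phi$ rounds.

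*Proof.* For (a), repeat Lemma 3 $C\log(2NQ/\delta)$ times per iteration. Each ED takes the most frequent value of each sum and breaks tied votes by a common rule. A Chernoff bound and a union bound over the $NQ$ sums give the claim.

For (b), use the input of Section IV-B. The minimizer satisfies $X_iw_i^*\ge1/2$. Each coordinate of $\mathbf w_o$ with the wrong sign therefore adds at least $1/8$ to the excess loss. The average sign error is at most $1/3$, so (5) holds and the converse applies. ∎

Thus, convergence guarantees for single-server MV training transfer to these irregular deployments. By (b), the order of the per-iteration cost is needed at least once by any learning algorithm, even for a quadratic loss.

### C. The Cost of Missing CSI

On a single wideband link, signals with unlimited peaks attain the same limiting capacity with and without CSI [18]. The corresponding statement fails for network latency.

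**Corollary 2.** Let $\alpha>3$, $W=2Q$ and $Q\ge L^2$. Change Assumption 3 so that listeners know their incoming fading coefficients. Then, even with $A=1$, the MV can be computed in
$$e^{C\sqrt{\lambda\log\lambda}}\,L^{\max\{\alpha-4,0\}/(\alpha-2)}$$
rounds.

*Proof.* In Lemma 1, let the transmitters of sender $i$ use the amplitude $\sigma_i\sqrt{g/G_i}$. Listener $v$ forms $\operatorname{Re}(\overline{H_v}\,r_v)$, where
$$
H_v=\sum_i\sqrt{g/G_i}\sum_{u\text{ in sender }i}\sqrt{P_{vu}}\,h_{vu}.
$$
The sum of these statistics has mean $g\sum_i\sigma_i$, and interference adds no bias.

Each statistic is a sum of products of Gaussian variables, and its sub-exponential norm is at most $C(\mathbb E|H_v|^2)^{1/2}$. Also, $\sum_v\mathbb E|H_v|^2\le m^2g$. By Bernstein's inequality, $\lceil C\lambda(1+m^2/g)\rceil$ repetitions give accuracy $g/8$ with the required probability. Quantize in steps of $g/(8a^2)$, using signed words.

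Lemma 1 then holds with $R(s)=Ws^{-\gamma}$, where $\gamma=\max\{\alpha-4,0\}$. The proofs of Lemmas 2 and 3 apply with $\gamma$ in place of $\beta$, using the second choice of ratios when $\gamma=0$. Minimizing (1) with this rate gives the order $L^{\gamma/(2+\gamma)}$. ∎

This exponent is strictly below $(\alpha-3)/(\alpha-1)$ for every $\alpha>3$. Hence, when $Q$ is polynomial in $L$, missing CSI costs a polynomial factor in latency for every permitted peak power.

## VI. Concluding Remarks

We determined the latency of network-wide majority voting by non-coherent UL and DL computation as a function of network size, model size, bandwidth and peak power. The bounds match up to logarithmic factors for $\alpha>3$, and up to subpolynomial factors for $2<\alpha\le3$. Energy detection with cooperating clusters attains the optimal scaling, and no interactive coding scheme improves the exponents.

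These are asymptotic results. The logarithmic overhead of our scheme is large, and we make no claim about its performance in small networks. The model also assumes known long-term gains, independent fading on every resource, and a power law that holds across the whole area. Correlated fading, large coverage holes and energy budgets shared across slots remain open.
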